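# No Stratification Without Information: Tight Bounds for Learning Safe Sortition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benadè, Gölz, and Procaccia showed that stratifying a citizens' panel is *safe*: it never has larger variance than sampling with replacement. They asked how strata should be learned from known attitudes, and whether more general sampling algorithms are preferable. We study both questions for a panel whose size $k$ divides the population size. The organizer sees every citizen's answers to $r$ yes-or-no questions, drawn independently from an unknown distribution. She then commits to a safe sampling algorithm and is judged by its variance on a fresh question. Over instances in which stratification can lower the normalized variance by at most $\theta$, her minimax regret against the best stratification is

$$\Theta\Big(\min\Big\{\theta,\ \sqrt{\theta\,\ln(e/\theta)\,\ln k\,/\,r}\Big\}\Big).$$

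The lower bound holds for every safe learner. Exact balanced $k$-means clustering achieves the upper bound, however large the population. Against the best safe algorithm, the same formula holds with $k$ in place of $\ln k$. If the benchmark may exceed the safety bound by a fixed factor, then, for even $k$, no number of questions makes the regret small for all population sizes.

## 1 INTRODUCTION

How much must we know about citizens before we can sort them? In *sortition*, a panel is drawn at random from the population, and each group receives its proportional number of seats in expectation. To bring the realized number closer to this expectation, organizers divide the population into strata and sample within each of them. This helps a group to the extent that its members are concentrated in certain strata. But the groups that matter most are defined by opinions on questions that have not yet been asked.

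Benadè, Gölz, and Procaccia [2] proved that an organizer risks almost nothing by guessing. With their rounding scheme, stratifying a panel of $k$ out of $n$ citizens increases the variance of a group's seat count by a factor of at most $\frac{n-1}{n-k}$ over uniform sampling. Equivalently, the variance never exceeds that of sampling with replacement.

Their evidence that the organizer can guess *well* is empirical. In a case study, a human stratifier and a clustering algorithm were shown demographic data and five attitudes, and were then evaluated on other attitudes. The reductions in variance were modest: for two hidden attitudes examined in detail, the manual strata explained 14.9% and 3.7% of the variance. Clustering did worse than the human overall. The paper closes by calling for better learning methods, and by asking whether one should go beyond stratification, for instance by positively correlating citizens with opposite views.

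Both proposals need data. Our goal is to

> *determine how many revealed attitudes are needed to realize the available reduction in variance, without giving up the guarantee that protects every group.*

### 1.1 Our Approach and Results

We assume that $k$ divides $n$, and that revealed and hidden attitudes are drawn independently from the same unknown distribution. A *learner* sees $r$ attitudes in full and outputs a sampling algorithm. We require this algorithm to be *safe*, meaning never worse than sampling with replacement, but it need not stratify. Its *gain* is its reduction in variance, scaled to lie in $[0,1]$. Since the gains observed in practice are small, we track the dependence on an upper bound $\theta$ on the best achievable gain.

Our main result, Theorem 4.1, determines the worst-case regret against the best stratification, up to absolute constants, for all $k\ge2$, $r\geq 1$, and $\theta\in(0,1]$. In particular, for $\delta$ below an absolute constant, guaranteeing regret $\delta\theta$ takes

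$$\Theta\left(\frac{\ln k\cdot\ln(e/\theta)}{\delta^2\,\theta}\right)$$

revealed attitudes. One might expect to pay $\ln k$ for placing a citizen in one of $k$ strata, and $1/\theta$ for the weakness of the signal. The additional factor $\ln(e/\theta)$ is less expected, and no safe learner avoids it. The upper bound is attained by exact balanced $k$-means clustering. Thus, in the worst case, better learning methods can improve on clustering by only a constant factor.

We then turn to general sampling algorithms. Theorem 5.1 shows that competing with the best *safe* algorithm obeys the same law with $k$ in place of $\ln k$. As a function of the panel size, this benchmark is exponentially harder to learn. Finally, Example 5.3 shows that independence of $n$ relies on the exact safety guarantee. For even $k$, it fails as soon as the benchmark may exceed the guarantee by a fixed factor.

### 1.2 Related Work

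Much subsequent work on sortition takes features and quotas as given and designs a lottery that respects them [7, 9]. Kalayci et al. [13] find empirically that such quotas need not improve the representation of an omitted attitude. In experimental design, Harshaw et al. [11] and Cytrynbaum [6] study how well given covariates can be balanced. Safety is a classical criterion in survey sampling [10].

The closest learning model is that of Krupka and Tishby [14]. They prove that clusterings computed from a random subset of features generalize to unobserved features. Makarychev et al. [17] show that a random projection to $O(\ln(k/\varepsilon)/\varepsilon^2)$ dimensions preserves the $k$-means cost of every partition within a factor of $1+\varepsilon$. Such a projection mixes all features, including hidden ones. Moreover, its error is relative to the *unexplained* variance, so their bound needs at least order $\theta^{-2}$ dimensions to resolve a gain of $\theta$. We are not aware of earlier tight bounds in terms of the gain, or of lower bounds against general safe algorithms.

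Technically, our problem is related to the restricted isometry property of subsampled matrices [4, 12]. The idea of obtaining a product of two logarithms by counting subspaces over $\mathbb F_2$ is due to Błasiok et al. [3], who use it to find sparse vectors in a kernel. Burstein et al. [5] recently matched their bound at fixed distortion, for flat unitary matrices, by an entropic argument. Our upper bound must handle an arbitrary distribution of attitudes, with sharp dependence on the accuracy. It combines Maurey's sampling method with information-theoretic symmetrization [20], chaining of mutual information [1], and an entropy telescoping in the spirit of correlation rounding [19].

## 2 PRELIMINARIES

Let $N=[n]$ be the population, and let $k\ge2$ divide $n$. A *sampling algorithm* $\mathcal A$ is a random $k$-subset of $N$ that contains each agent with probability $k/n$. For $f:N\to\mathbb R$, write $f(\mathcal A)=\sum_{x\in\mathcal A}f(x)$. Let $\bar f$ and $\operatorname{Var}_N(f)$ be the mean and variance of $f$ at a uniformly random agent. We call $\mathcal A$ *safe* if

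$$\operatorname{Var}(f(\mathcal A))\le k\operatorname{Var}_N(f)\qquad\text{for all } f:N\to\mathbb R. \tag{1}$$

For indicator functions, this is the guarantee of [2, Theorem 4.1]. Our lower bounds use the learner's safety only for such functions.

An *attitude* is a group $M\subseteq N$. We encode it by the function $f_M$ that equals $1$ on $M$ and $-1$ elsewhere. The *gain* of $\mathcal A$ is

$$g(\mathcal A,M)=\operatorname{Var}_N(f_M)-\tfrac1k\operatorname{Var}(f_M(\mathcal A)).$$

If $|M|=n/2$, this is the fraction by which $\mathcal A$ reduces the variance of $|\mathcal A\cap M|$ relative to sampling with replacement. For a distribution $\mathcal D$ over attitudes, set $g(\mathcal A,\mathcal D)=\mathbb E_{M\sim\mathcal D}\,g(\mathcal A,M)$.

All sampling algorithms give $f(\mathcal A)$ the same mean. Hence gains are linear under mixtures of algorithms, and mixtures of safe algorithms are safe.

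A *learner* maps independent samples $M_1,\dots,M_r\sim\mathcal D$ to a safe algorithm $\hat{\mathcal A}$. Randomized learners are covered by taking mixtures. For a class $\mathcal C$ of algorithms, let $\mathrm{opt}_{\mathcal C}(\mathcal D)=\max_{\mathcal A\in\mathcal C}g(\mathcal A,\mathcal D)$. The learner's *regret* is $\mathrm{opt}_{\mathcal C}(\mathcal D)-\mathbb E\,g(\hat{\mathcal A},\mathcal D)$, and the *minimax regret* is

$$R_{\mathcal C}(k,r,\theta)=\sup_{n:\,k\mid n}\ \inf_{\text{learners}}\ \sup_{\mathcal D:\ \mathrm{opt}_{\mathcal C}(\mathcal D)\le\theta}\Big(\mathrm{opt}_{\mathcal C}(\mathcal D)-\mathbb E\,g(\hat{\mathcal A},\mathcal D)\Big).$$

We abbreviate $\psi(\theta)=\theta\ln(e/\theta)$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

Entropy and mutual information $I$ are measured in nats. We use the data-processing inequality, and the fact that $I(X;Y,Y')\le I(X;Y)+I(X;Y')$ when $Y$ and $Y'$ are independent given $X$. We also use the Donsker–Varadhan inequality,

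$$\mathbb E\,F(X,Y)\le I(X;Y)+\ln\mathbb E\,e^{F(X',Y)},$$

where $X'$ is a copy of $X$ independent of $Y$. It has two standard consequences. First, if $\mathbb P[(X',Y)\in E]\le e^{-\Lambda}$, then taking $F=\Lambda\mathbf 1_E$ gives

$$\mathbb P[(X,Y)\in E]\le\frac{I(X;Y)+\ln2}{\Lambda}. \tag{2}$$

Second, let $\sigma$ be uniform on $\{\pm1\}^r$ and let $V$ be a finitely valued random vector. Taking $F=\lambda\langle\sigma,V\rangle-\lambda^2\|V\|^2/2$ and optimizing over $\lambda$ gives

$$|\mathbb E\langle\sigma,V\rangle|\le\sqrt{2\,I(\sigma;V)\ \mathbb E\|V\|^2}. \tag{3}$$

## 3 WARMING UP WITH ONE SEAT PER STRATUM

Let $\mathsf{Strat}$ be the class of stratified algorithms with the *block rounding* of [2]. Such an algorithm lines up the strata and cuts the line into $k$ blocks of length $n/k$. Each block independently awards a seat to a stratum, with probability proportional to their overlap. Each stratum then fills its seats uniformly without replacement.

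Call a stratification *fine* if it has $k$ strata of size $n/k$. We first observe that neither rounding nor larger strata need concern us.

**PROPOSITION 3.1.** *Every algorithm in $\mathsf{Strat}$ is a mixture of fine stratifications and is safe. A fine stratification with strata $N_1,\dots,N_k$ has gain*

$$g(\mathcal A,M)=\frac4k\sum_{i=1}^k\left(\frac{|M\cap N_i|}{|N_i|}-\frac{|M|}{n}\right)^2. \tag{4}$$

PROOF. Shuffle the agents uniformly within each stratum, and independently choose one uniform position from each block. Given the positions, each stratum contributes an independent uniform subset of the appropriate size, so this procedure is block rounding. Given the shuffle, it is a fine stratification.

For a fine stratification, $\operatorname{Var}(f(\mathcal A))$ is the sum of the $k$ variances within strata. By the law of total variance, $\operatorname{Var}_N(f)-\operatorname{Var}(f(\mathcal A))/k$ is therefore the variance of the stratum means. This proves (1) and (4). $\square$

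In particular, some fine stratification attains $\mathrm{opt}_{\mathsf{Strat}}(\mathcal D)$. The natural learner picks the fine stratification with the largest average gain on $M_1,\dots,M_r$. Equivalently, it minimizes the $k$-means cost of the agents' answer vectors over partitions into equal parts. We call this learner *balanced $k$-means*.

## 4 MAIN RESULT: THE REGRET OF LEARNED STRATIFICATION

**THEOREM 4.1.** *For all $k\ge2$, $r\ge1$, and $\theta\in(0,1]$, the minimax regret of safe learners satisfies*

$$R_{\mathsf{Strat}}(k,r,\theta)\asymp\min\left\{\theta,\ \sqrt{\frac{\theta\ln(e/\theta)\,\ln k}{r}}\right\}.$$

*Balanced $k$-means achieves the upper bound for every $n$ divisible by $k$, without knowing $\theta$. The lower bound holds for arbitrarily large $n$.*

We begin with a population on which every algorithm has a limited budget of gain. We then hide the best use of this budget from the learner, and finally prove the matching upper bound.

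### 4.1 A Hard Population

Let $t_0$ be a sufficiently large absolute constant. Let $t\ge t_0$ be the least integer for which $p:=2^{-t}$ satisfies $2p\le\theta$. Then

$$p\gtrsim\theta\qquad\text{and}\qquad t\ge\ln(e/\theta). \tag{5}$$

Set $d=\lfloor\log_2k\rfloor$ and $\mathbb V=\mathbb F_2^{d+t}$. The population consists of $T=k2^t$ *types* of equal size, so $n$ can be any multiple of $T$. We identify $2^{d+t}$ *core* types with the elements of $\mathbb V$ and call the others *noise* types. More than half of the types are core types.

Agents of the same type always agree. For $a\in\mathbb V$, a random *attitude with index $a$* is defined as follows. Draw a uniform sign $\zeta$, and give core type $x$ the answer $f(x)=\zeta(-1)^{a\cdot x}$. Give the noise types independent uniform signs. For an algorithm $\mathcal A$, define

$$\gamma_{\mathcal A}(a)=1-\tfrac1k\,\mathbb E_f\big[\operatorname{Var}(f(\mathcal A))\big].$$

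The expected gain at index $a$ is $\gamma_{\mathcal A}(a)-\mathbb E_f[\bar f^{\,2}]$, and the second term does not depend on $\mathcal A$. We always have $\gamma_{\mathcal A}\le1$, and safety implies $\gamma_{\mathcal A}\ge0$.

**LEMMA 4.2.** *For every sampling algorithm, the average of $\gamma_{\mathcal A}$ over $\mathbb V$ is at most $p$. Equality holds if $\mathcal A$ never selects two agents of the same type.*

PROOF. Let $Z_x$ count the panelists of type $x$, so that $\mathbb EZ_x=p$. For a uniform index, $\mathbb E[f(x)f(y)]$ is $1$ if $x=y$ and $0$ otherwise. The average of $\mathbb E_f[\operatorname{Var}(f(\mathcal A))]$ is therefore

$$\sum_x\operatorname{Var}(Z_x)\ge T(p-p^2)=k(1-p).$$

Here we used $Z_x^2\ge Z_x$, which is an equality when $Z_x\le1$. $\square$

Next, we make some indices slightly more likely than the rest. For a list $S$ of $s$ indices and $\eta\in[0,1]$, let $\mathcal D_S$ draw an attitude whose index is a uniform entry of $S$ with probability $\eta$, and a uniform element of $\mathbb V$ otherwise. Write $\gamma[S]$ for the average of a function $\gamma$ over the entries of $S$.

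**LEMMA 4.3.** *Let $\beta\in(0,1]$ and $\Lambda\ge8/\beta$. Let $S$ be a random list of $s$ uniform, pairwise independent indices. Suppose that*

*(a) for every outcome of $S$, some $\mathcal A_S\in\mathcal C$ never selects two agents of the same type and has $\gamma_{\mathcal A_S}[S]\ge\beta$; and*

*(b) every fixed $\gamma:\mathbb V\to[0,1]$ with average at most $p$ satisfies $\mathbb P\big[\gamma[S]\ge\beta/4\big]\le e^{-\Lambda}$.*

*Set $\eta=\min\{p,\sqrt{\beta\Lambda sp/(8kr)}\}$. Then no algorithm has gain above $\theta$ on any $\mathcal D_S$, and every learner has regret at least $\beta\eta/2$ against $\mathcal C$ on some $\mathcal D_S$.*

PROOF. By Lemma 4.2, every gain is at most $p+\eta\le\theta$.

Let $\nu_S$ be the distribution of a uniform entry of $S$. Pairwise independence gives $\mathbb E\sum_a\nu_S(a)^2\le1/s+1/|\mathbb V|$. An attitude reveals no more about $S$ than its index does. Bounding relative entropy by $\chi^2$-divergence and using $|\mathbb V|\le k/p$, we obtain

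$$I(S;M_1,\dots,M_r)\le r\eta^2\Big(|\mathbb V|\ \mathbb E\sum_a\nu_S(a)^2-1\Big)\le\frac{r\eta^2k}{ps}\le\frac{\beta\Lambda}{8}.$$

Let $\hat\gamma=\gamma_{\hat{\mathcal A}}$. By safety and Lemma 4.2, condition (b) applies to every possible value of $\hat\gamma$. Hence (2) gives $\mathbb P[\hat\gamma[S]\ge\beta/4]\le\beta/4$, and so $\mathbb E\,\hat\gamma[S]\le\beta/2$.

On the uniform part of $\mathcal D_S$, the algorithm $\mathcal A_S$ is at least as good as $\hat{\mathcal A}$, by the equality case of Lemma 4.2. On the remaining part, which has weight $\eta$, it is better by at least $\beta/2$ in expectation. The regret averaged over $S$ is thus at least $\beta\eta/2$. $\square$

### 4.2 Regret Lower Bound

A stratification can serve a whole subspace of indices at once. There are roughly $2^{dt}$ subspaces of dimension $d$ in $\mathbb V$, which is the source of the product $\ln k\cdot\ln(e/\theta)$.

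PROOF OF THE LOWER BOUND IN THEOREM 4.1. Let $B:\mathbb F_2^d\to\mathbb V$ be a uniformly random linear map, and let $S=(Bz)_{z\ne0}$. Its $s=2^d-1\ge k/3$ entries are uniform and pairwise independent. We verify the conditions of Lemma 4.3 with $\beta=1/2$.

For (a), choose a $d$-dimensional subspace $U$ containing the image of $B$. Use the $2^d$ cosets of $U^\perp$ as strata, and split the noise types into $k-2^d$ further strata of $2^t$ types each. This is a fine stratification that never selects a type twice. An attitude with index in $U$ is constant on each core stratum, and each other stratum contributes variance at most $1$. Hence $\gamma_{\mathcal A_S}[S]\ge2^d/k\ge1/2$.

For (b), let $j=\max\{1,d-3\}\ge d/4$. Draw $z_1,\dots,z_j$ independently and uniformly from $\mathbb F_2^d\setminus\{0\}$, and define

$$Q(B)=\mathbb E_z\Big[\mathbf 1\{z_1,\dots,z_j\text{ are linearly independent}\}\prod_{i=1}^j\gamma(Bz_i)\Big].$$

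The images of linearly independent vectors are independent and uniform, so $\mathbb E\,Q(B)\le p^j$.

The span of fewer than $j$ vectors contains at most a $1/16$ fraction of the nonzero vectors. Therefore, if $\gamma[S]\ge1/8$, integrating out $z_j,\dots,z_1$ in turn gives $Q(B)\ge(1/8-1/16)^j$. By Markov's inequality,

$$\mathbb P\big[\gamma[S]\ge1/8\big]\le(16p)^j.$$

We may thus take $\Lambda=j(t-4)\ln2$. For large $t_0$, we have $\Lambda\ge16$ and $\Lambda\gtrsim t\ln k$. By Lemma 4.3 and (5), the regret is

$$\gtrsim\min\big\{p,\sqrt{pt\ln k/r}\big\}\gtrsim\min\big\{\theta,\sqrt{\psi(\theta)\ln k/r}\big\}.\qquad\square$$

### 4.3 Regret Upper Bound

The number of fine stratifications grows exponentially in $n$, so a union bound over them is of no use. Instead, we exploit that a random member of a stratum carries at most $\ln k$ nats of information about that stratum. Small samples from a stratum reveal the attitudes on which it is strongly polarized, and larger samples reveal weaker polarization. The main point of the next proof is that all sample sizes can share a single information budget of order $\ln k$.

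**LEMMA 4.4.** *Let $w:N\to[-1,1]^r$, and let $\sigma$ be uniform on $\{\pm1\}^r$. Let $W\subseteq N$ be a random set of size $n/k$, which may depend on $\sigma$ arbitrarily. Let $c$ be the mean of $w$ over $W$, and let $\vartheta=\mathbb E\|c\|^2/r$. Then*

$$\Big|\mathbb E\sum_{j=1}^r\sigma_jc_j^2\Big|\lesssim\sqrt{r\,\psi(\vartheta)\ln k}.$$

PROOF. We may assume $\vartheta>0$. Set $L=\ln(e/\vartheta)$, and let $\ell^*$ be the power of two in $[1/\vartheta,2/\vartheta)$. Throughout, $\ell$ ranges over $1,2,4,\dots,\ell^*$, which gives $O(L)$ values. An *$\ell$-batch* from a set is a sequence of $\ell$ independent uniform elements of that set.

*Step 1: Estimates of $c$ that reveal little.* For each $\ell$, use fresh randomness to draw

1. an $\ell$-batch $X$ from $W$;
2. a set $W'$ from the conditional distribution of $W$ given $X$;
3. an $\ell$-batch $X'$ from $W'$.

Let $Y_\ell$ be the mean of $w$ over $X'$. Then $\sigma\to W\to X\to W'\to X'$ is a Markov chain, and the pairs $(W,X)$, $(W',X)$, and $(W',X')$ have the same distribution.

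Let $H_\ell$ be the unconditional entropy of an $\ell$-batch from $W$. Given $W'$, the sequences $X$ and $X'$ are independent batches from $W'$, so together they are distributed as a $2\ell$-batch. It follows that

$$I(W;Y_\ell)\le I(X;X')=2H_\ell-H_{2\ell}.$$

Since $\ell\ln(n/k)\le H_\ell\le\ell\ln n$ for every batch size, these bounds telescope:

$$\sum_\ell\frac{I(W;Y_\ell)}{\ell}\le2\sum_\ell\Big(\frac{H_\ell}{\ell}-\frac{H_{2\ell}}{2\ell}\Big)=2\Big(H_1-\frac{H_{2\ell^*}}{2\ell^*}\Big)\le2\ln k. \tag{6}$$

*Step 2: Accuracy of the estimates.* Define $\varphi_\ell(z)=\max\{z^2-16L/\ell,\,0\}$, and apply it to vectors coordinatewise. We claim that

$$\ell\ \mathbb E\|\varphi_\ell(Y_\ell)-\varphi_\ell(c)\|^2\lesssim\vartheta r. \tag{7}$$

Apply the triangle inequality in $L^2$ along the means of $w$ over $W$, $X$, $W'$, and $X'$. The three differences have the same norm. It therefore suffices to prove (7) with $Y_\ell$ replaced by the mean $Z$ of $w$ over $X$.

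Fix a coordinate $j$, and let $D=Z_j-c_j$. The difference $|\varphi_\ell(Z_j)-\varphi_\ell(c_j)|$ is at most $|Z_j^2-c_j^2|$. If $|D|\le|c_j|$, this is at most $3|c_jD|$. Otherwise it is at most $3D^2$. In the latter case $|Z_j|,|c_j|\le2|D|$, so the difference vanishes unless $\ell D^2>4L$. Thus

$$\big(\varphi_\ell(Z_j)-\varphi_\ell(c_j)\big)^2\le9c_j^2D^2+9D^4\,\mathbf 1\{\ell D^2>4L\}.$$

Condition on $W$, and write $u=\ell D^2$. Then $\mathbb Eu\le1$, and Hoeffding's inequality gives $\mathbb P[u>y]\le2e^{-y/2}$. Consequently,

$$\mathbb E[u^2\mathbf 1\{u>4L\}]\le e^{-L}\,\mathbb E[u^2e^{u/4}]\lesssim\vartheta.$$

Coordinate $j$ therefore contributes $O(\mathbb Ec_j^2+\vartheta)$ to the left-hand side of (7). Summing over $j$ proves the claim.

*Step 3: Chaining.* Draw two further $\ell^*$-batches from $W$, and let $P$ be the coordinatewise product of the means of $w$ over them. Write $c^2=(c_j^2)_j$. Then $\mathbb E[P\mid\sigma,W]=c^2$, and

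$$I(W;P)\le2\ell^*\ln k,\qquad\ell^*\,\mathbb E\|P-c^2\|^2\le2\vartheta r+\frac r{\ell^*}\le3\vartheta r. \tag{8}$$

For $\ell<\ell^*$, define

$$V_\ell=\varphi_{2\ell}(Y_{2\ell})-\varphi_\ell(Y_\ell),\qquad\Delta_\ell=\varphi_{2\ell}(c)-\varphi_\ell(c).$$

At the last scale, set $V_{\ell^*}=P-\varphi_{\ell^*}(Y_{\ell^*})$ and $\Delta_{\ell^*}=c^2-\varphi_{\ell^*}(c)$. Since $\varphi_1$ vanishes on $[-1,1]$, we have $\sum_\ell V_\ell=P$ and $\sum_\ell\Delta_\ell=c^2$.

Every coordinate of $\Delta_\ell$ lies in $[0,16L/\ell]$, so $\sum_\ell\ell\|\Delta_\ell\|^2\le16L\|c\|^2$. By (7) and (8), each of the $O(L)$ scales satisfies $\ell\,\mathbb E\|V_\ell-\Delta_\ell\|^2\lesssim\vartheta r$. Together, these bounds give

$$\sum_\ell\ell\ \mathbb E\|V_\ell\|^2\lesssim L\vartheta r=r\psi(\vartheta).$$

The vectors $Y_\ell$ and $P$ are independent given $W$. Hence $I(\sigma;V_\ell)\le I(W;Y_\ell)+I(W;Y_{2\ell})$, with $P$ in place of $Y_{2\ell}$ at the last scale. By (6) and (8), $\sum_\ell I(\sigma;V_\ell)/\ell\le8\ln k$. Finally, (3) and the Cauchy–Schwarz inequality yield

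$$|\mathbb E\langle\sigma,c^2\rangle|\le\sum_\ell|\mathbb E\langle\sigma,V_\ell\rangle|\le\Big(2\sum_\ell\frac{I(\sigma;V_\ell)}\ell\Big)^{1/2}\Big(\sum_\ell\ell\,\mathbb E\|V_\ell\|^2\Big)^{1/2}\lesssim\sqrt{r\psi(\vartheta)\ln k}.\qquad\square$$

The lemma limits overfitting for any method of choosing strata, including clustering heuristics and manual stratification.

**PROPOSITION 4.5.** *Suppose that a learner always outputs a mixture of fine stratifications. Let $g_{\rm in}=\mathbb E\,\frac1r\sum_{j}g(\hat{\mathcal A},M_j)$ and $g_{\rm out}=\mathbb E\,g(\hat{\mathcal A},\mathcal D)$. Then, for an absolute constant $C$,*

$$g_{\rm out}\ge g_{\rm in}-C\sqrt{\psi(g_{\rm in})\ln k/r}.$$

PROOF. Assume $g_{\rm out}\le g_{\rm in}$, as otherwise there is nothing to show. Draw $2r$ independent attitudes $M_j,M_j'\sim\mathcal D$ and independent uniform signs $\sigma_j$. Reveal $M_j$ if $\sigma_j=1$ and $M_j'$ otherwise. Draw a fine stratification from the learner's mixture, and let $W$ be a uniformly random one of its strata.

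Set $w_j(x)=\mathbf 1\{x\in M_j\}-|M_j|/n$, and define $w'$ in the same way from the $M_j'$. Let $c$ and $c'$ be the means of $w$ and $w'$ over $W$. The unrevealed attitudes are fresh samples from $\mathcal D$, so (4) gives

$$g_{\rm in}-g_{\rm out}=\frac4r\,\mathbb E\sum_j\sigma_j\big(c_j^2-c_j'^{\,2}\big),\qquad g_{\rm in}+g_{\rm out}=\frac4r\,\mathbb E\big[\|c\|^2+\|c'\|^2\big].$$

By the second identity, $\mathbb E\|c\|^2/r$ and $\mathbb E\|c'\|^2/r$ are at most $g_{\rm in}$. Condition on the $2r$ attitudes and apply Lemma 4.4 to $w$ and to $w'$. Since $\sqrt\psi$ is increasing and concave, averaging over the attitudes proves the claim. $\square$

PROOF OF THE UPPER BOUND IN THEOREM 4.1. Let $\theta^*=\mathrm{opt}_{\mathsf{Strat}}(\mathcal D)\le\theta$. Safety bounds the regret by $\theta^*$, so assume $\theta^*>0$. On the revealed attitudes, balanced $k$-means does at least as well as a fixed optimal stratification. Hence $g_{\rm in}\ge\theta^*$.

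Proposition 4.5 states that $g_{\rm out}\ge g_{\rm in}\,h(g_{\rm in})$ for the increasing function

$$h(y)=1-C\sqrt{\frac{\ln(e/y)\ln k}{yr}}.$$

If $h(\theta^*)\ge0$, this implies $g_{\rm out}\ge\theta^*h(\theta^*)$. Otherwise, the same inequality follows from $g_{\rm out}\ge0$. In both cases, the regret is at most $C\sqrt{\psi(\theta^*)\ln k/r}\le C\sqrt{\psi(\theta)\ln k/r}$. $\square$

## 5 GENERAL SAMPLING ALGORITHMS

So far, the learner could use any safe algorithm, but it only had to compete with stratifications. We now ask it to compete with the class $\mathsf{Safe}$ of all safe algorithms.

**THEOREM 5.1.** *For all $k\ge2$, $r\ge1$, and $\theta\in(0,1]$, the minimax regret of safe learners satisfies*

$$R_{\mathsf{Safe}}(k,r,\theta)\asymp\min\left\{\theta,\ \sqrt{\frac{\theta\ln(e/\theta)\,k}{r}}\right\}.$$

The stratifications of Section 4.2 served about $k$ indices that formed a subspace. A general safe algorithm can serve $\Omega(k)$ unrelated indices, so there is much more to learn. The following lemma, proved in Appendix A, supplies such algorithms.

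**LEMMA 5.2.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $k\geq 2$, $T\ge4k$, and $1\le s\le\varepsilon k$, and let $v_1,\dots,v_s:[T]\to[-1,1]$. Then some safe algorithm $\mathcal A$ on the population $[T]$ satisfies*

$$\operatorname{Var}(v_j(\mathcal A))\le\frac k2\operatorname{Var}_{[T]}(v_j)+\frac k8\qquad\text{for all }j.$$

PROOF OF THEOREM 5.1. *Lower bound.* If $k<1/\varepsilon$, then $k\lesssim\ln k$, and the instances of Section 4.2 suffice, because no algorithm has gain above $\theta$ on them. Otherwise, use the population of Section 4.1, and let $S$ consist of $s=\lfloor\varepsilon k\rfloor\gtrsim k$ independent uniform indices. We apply Lemma 4.3 with $\beta=1/8$.

For each entry $a$ of $S$, let $v_a(x)=(-1)^{a\cdot x}$ on core types and $v_a(x)=0$ on noise types. Select $k$ distinct types using Lemma 5.2, and then a uniform agent of each selected type. This algorithm $\mathcal A_S$ is safe by the law of total variance.

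Let $\omega\ge1/2$ be the fraction of core types. The noise signs are independent and centered, so they contribute at most $k(1-\omega)$ to the expected variance, with no cross term. For $a$ in $S$, we obtain

$$\gamma_{\mathcal A_S}(a)\ge1-\Big(\frac\omega2+\frac18\Big)-(1-\omega)\ge\frac18.$$

This is condition (a).

For (b), convexity gives $p^{-y}\le1+y/p$ on $[0,1]$, so $\mathbb E\,p^{-\gamma(a)}\le2$ for a uniform index $a$. By Markov's inequality,

$$\mathbb P\big[\gamma[S]\ge1/32\big]\le\big(2p^{1/32}\big)^s.$$

We may take $\Lambda=s(t/32-1)\ln2$. For large $t_0$, we have $\Lambda\ge64$ and $\Lambda\gtrsim kt$. Lemma 4.3 and (5) complete the lower bound.

*Upper bound.* Let $\Gamma_{\mathcal A}$ be the covariance matrix of the agents' selection indicators, and set

$$K_{\mathcal A}=\mathrm{Id}-\tfrac1n\mathbf 1\mathbf 1^\top-\tfrac nk\Gamma_{\mathcal A}.$$

Then $g(\mathcal A,M)=\operatorname{tr}(K_{\mathcal A}\Pi_M)$ for the rank-one projection $\Pi_M=f_Mf_M^\top/n$. We have $\operatorname{tr}K_{\mathcal A}=k-1$, and safety gives $0\preceq K_{\mathcal A}\preceq\mathrm{Id}$.

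Let the learner maximize the average revealed gain over $\mathsf{Safe}$. With the notation of Proposition 4.5, $g_{\rm out}\le\mathrm{opt}_{\mathsf{Safe}}(\mathcal D)\le g_{\rm in}$, and $g_{\rm out}\le\theta$. Set $L=\ln(e/\theta)$ and $\lambda=\sqrt{kL/(\theta r)}$. If $\lambda>1$, the trivial regret bound $\theta$ suffices, so assume $\lambda\le1$. Define

$$\Sigma=\mathbb E_{M\sim\mathcal D}\,\Pi_M,\qquad X=\lambda\sum_{j=1}^r\Pi_{M_j}-r(e^\lambda-1)\Sigma.$$

We use the following consequence of Lieb's theorem [21, Corollary 3.3]: for a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp\big(A+\ln\mathbb Ee^Y\big).$$

Here $\ln\mathbb Ee^{\lambda\Pi_M}=\ln(\mathrm{Id}+(e^\lambda-1)\Sigma)\preceq(e^\lambda-1)\Sigma$. Applying the inequality $r$ times and using monotonicity of the trace exponential gives $\mathbb E\operatorname{tr}e^X\le n$. Following Minsker [18], we remove the dimension by subtracting the first two Taylor terms. Since $\operatorname{tr}\Sigma=1$,

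$$\mathbb E\operatorname{tr}(e^X-\mathrm{Id}-X)\le r(e^\lambda-1-\lambda)\le r\lambda^2.$$

For real $x$ and $y\ge0$, maximizing over $x$ shows that $xy\le(e^x-1-x)+y\ln(1+y)$. Taking $y=q/\theta$ with $q\in[0,1]$ gives

$$qx\le\theta(e^x-1-x)+qL.$$

Apply this in an eigenbasis of $X$, with $x$ an eigenvalue and $q$ the corresponding diagonal entry of $K_{\hat{\mathcal A}}$. Summing and taking expectations, we get

$$\lambda r\,g_{\rm in}-(e^\lambda-1)r\,g_{\rm out}=\mathbb E\operatorname{tr}(K_{\hat{\mathcal A}}X)\le\theta r\lambda^2+kL.$$

Since $e^\lambda-1\le\lambda+\lambda^2$, the regret is at most

$$g_{\rm in}-g_{\rm out}\le2\theta\lambda+\frac{kL}{\lambda r}=3\sqrt{\psi(\theta)k/r}.\qquad\square$$

Neither theorem depends on the population size. This changes once the benchmark may violate (1) by a fixed factor, however small. The next example uses the positive correlation of opposites suggested in [2].

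**Example 5.3.** Fix an even $k$, any $r\ge1$, and $\delta\in(0,1]$. Pair up the agents by a uniformly random perfect matching that is hidden from the learner. Each attitude contains one uniformly random member of every pair, independently across pairs.

Selecting $k/2$ uniformly random pairs has gain $1$ on these attitudes, and variance at most $2k\operatorname{Var}_N(f)$ for every $f$. Run this algorithm with probability $\delta$, and sample uniformly otherwise. The mixture has gain at least $\delta$ and violates (1) by a factor of at most $1+\delta$.

Now consider any learner, safe or not. Call an agent's $r$ revealed answers her *profile*, and let $\nu$ be the number of agents with the rarest of the $2^r$ profiles. Given the revealed attitudes, the matching is uniform among those that pair opposite profiles. If $\nu\ge1$, any two agents are therefore matched with probability at most $1/\nu$.

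For a fresh attitude, we have $\bar f_M=0$. The expected squared sum of $f_M$ over a fixed panel is $k$ minus twice the number of matched pairs on that panel. Hence the learner's expected gain is at most $\mathbb E\min\{1,(k-1)/\nu\}$. This tends to $0$ as $n\to\infty$, so the learner falls short of the mixture by at least $\delta-o(1)$.

## 6 DISCUSSION

Our results give a statistical argument for stratification. The number of attitudes needed to compete with the best stratification grows logarithmically in the panel size, whereas it grows linearly for the best safe algorithm. We have not optimized the constants, which are far too loose to give numerical advice for a panel of fifty. Several questions remain.

*Unsafe learners.* The lower bounds in Theorems 4.1 and 5.1 use safety to ensure $\gamma_{\hat{\mathcal A}}\ge0$. A learner without this constraint could move variance onto attitudes that it considers unlikely. We do not know the minimax regret of such learners.

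*Computation.* Our upper bounds assume exact optimization on the revealed attitudes. Proposition 4.5 shows that a heuristic's gain carries over to hidden attitudes up to the stated error, but not that this gain is close to optimal. What regret is achievable in polynomial time?

*Partial surveys.* We assumed that revealed attitudes are known for every agent. The lower bounds remain valid when the organizer sees less. If each question is put to only some of the agents, how should a fixed budget be divided between questions and respondents?

## A PROOF OF LEMMA 5.2

We select one agent from each of $k$ pairs, as in kernel halving [8]. The choices are steered by a walk that preserves a Gaussian distribution, an idea we take from Liu et al. [15]. Safety follows from a forward–backward martingale argument in the style of Lyons and Zheng [16].

*The algorithm.* Draw $x_1,x_1',\dots,x_k,x_k'$ from $[T]$ uniformly without replacement. Write $v=(v_1,\dots,v_s)$, and set

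$$w(x,x')=\frac{4\,(v(x)-v(x'))}{\sqrt k}.$$

Then $\|w(x,x')\|\le\rho:=8\sqrt\varepsilon$. We will choose $\rho\le1/32$ sufficiently small. Let $\phi$ be the standard Gaussian density on $\mathbb R^s$, let $\alpha(y,w)=\min\{1,\phi(y+w)/\phi(y)\}$, and draw $Y_0\sim\phi$.

In step $i$, *accept* with probability $\alpha(Y_{i-1},w(x_i,x_i'))$. Upon acceptance, select $x_i$ and set $Y_i=Y_{i-1}+w(x_i,x_i')$. Otherwise, select $x_i$ or $x_i'$ according to a fresh uniform sign $\xi_i$, and set $Y_i=Y_{i-1}$.

Below, $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable. Since $1-\alpha(y,w)\le|\langle y,w\rangle|+\|w\|^2/2$, we have

$$\|1-\alpha(Y,w)\|_2\le2\rho\qquad\text{for }Y\sim\phi\text{ and }\|w\|\le\rho. \tag{9}$$

*Decomposing the variance.* Fix $f:[T]\to\mathbb R$, and let $\tau^2=\operatorname{Var}_{[T]}(f)$ and $D_i=(f(x_i)-f(x_i'))/2$. Set $(F_i,G_i)=(D_i,0)$ if step $i$ accepts, and $(F_i,G_i)=(0,\xi_iD_i)$ otherwise. Then

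$$f(\mathcal A)=A_0+\sum_iF_i+\sum_iG_i,\qquad\text{where }A_0=\frac12\sum_i\big(f(x_i)+f(x_i')\big).$$

Condition on the unordered pairs $e_i=\{x_i,x_i'\}$. Their orientations are independent and uniform, so each step is a Metropolis step with a symmetric proposal. Detailed balance reads $\phi(y)\alpha(y,w)=\phi(y+w)\alpha(y+w,-w)$. It implies that each $Y_i$ has density $\phi$, and that $(Y_{i-1},Y_i,F_i)$ is distributed as $(Y_i,Y_{i-1},-F_i)$. We record three consequences.

1. Each $Y_i$ is independent of $(e_1,\dots,e_k)$.
2. Each $F_i$ has mean zero given the pairs. As $f$ is arbitrary, every agent is selected with probability $k/T$.
3. Since the pairs are exchangeable, reversing time and negating all $F_i$ preserves the joint distribution of the $Y_i$ and $F_i$.

By the second fact and the independence of the $\xi_i$,

$$\operatorname{Var}(f(\mathcal A))=\operatorname{Var}(A_0)+\Big\|\sum_iF_i\Big\|_2^2+\sum_i\mathbb EG_i^2. \tag{10}$$

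The formulas for sampling without replacement give

$$\operatorname{Var}(A_0)=\frac{k\tau^2}2\cdot\frac{T-2k}{T-1},\qquad\mathbb EF_i^2+\mathbb EG_i^2=\mathbb ED_i^2=\frac{\tau^2}2\cdot\frac T{T-1}\le\tau^2. \tag{11}$$

*Balance.* For $f=v_j$, the sum $\sum_iF_i$ equals $\frac{\sqrt k}8(Y_k-Y_0)_j$, whose second moment is at most $k/16$. By (9) and $|D_i|\le1$, we also have $\sum_i\mathbb EG_i^2\le2\rho k\le k/16$. Substituting into (10) proves the variance bound of the lemma.

*Safety.* Return to an arbitrary $f$. Define

$$b_y(\{x,x'\})=\frac{f(x)-f(x')}4\Big(\alpha\big(y,w(x,x')\big)-\alpha\big(y,-w(x,x')\big)\Big).$$

This is the mean of $F_i$ given $Y_{i-1}=y$ and $e_i=\{x,x'\}$. Let $\bar b(y)$ be its average over all pairs. By (9), an independent uniform pair $e$ and $Y\sim\phi$ satisfy $\mathbb E\,b_Y(e)^2\lesssim\rho^2\tau^2$.

Let $B_i$ be the mean of $F_i$ given the history before step $i$. It is the average of $b_{Y_{i-1}}$ over pairs in the set $R$ of agents not yet used. This set is uniform, independent of $Y_{i-1}$, and omits at most $2k\le T/2$ agents.

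Fix $y$, put $h=b_y-\bar b(y)$, and let $\pi_m$ be the probability that $m$ given agents all lie in $R$. Since $\sum_eh(e)=0$,

$$\mathbb E\Big(\sum_{e\subseteq R}h(e)\Big)^2=(\pi_2-\pi_4)\sum_eh(e)^2+(\pi_3-\pi_4)\sum_{|e\cap e'|=1}h(e)h(e')\lesssim k\sum_eh(e)^2.$$

The inequality holds because both coefficients lie in $[0,4k/T]$ and each pair meets fewer than $2T$ others. Divide by $\binom{|R|}2^2\gtrsim T^4$ and average over $y\sim\phi$ to obtain

$$\|B_i-\bar b(Y_{i-1})\|_2\lesssim\rho\tau\sqrt k/T. \tag{12}$$

Let $J=\sum_{i=1}^{k-1}\bar b(Y_i)$. The terms of $F_1+\sum_{i\ge2}(F_i-B_i)$ are orthogonal, and the $i$th term has second moment at most $\mathbb EF_i^2$. Hence (12) gives

$$\Big\|\sum_iF_i-J\Big\|_2\le\Big(\sum_i\mathbb EF_i^2\Big)^{1/2}+O\big(\rho\tau k^{3/2}/T\big).$$

Time reversal leaves $J$ unchanged, so $-\sum_iF_i-J$ has the same norm. As $\sum_iF_i$ is half the difference of these two variables, it obeys the same bound. Squaring it and substituting into (10) and (11), we conclude that

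$$\operatorname{Var}(f(\mathcal A))\le k\tau^2\Big(1-\frac{k-1}{T-1}+O\Big(\frac{\rho k}T\Big)\Big).$$

Since $\frac{k-1}{T-1}\ge\frac k{2T}$, the right-hand side is at most $k\tau^2$ once $\rho$ is a sufficiently small absolute constant. $\square$
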